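# Global minimization of tree-structured nonconvex nonsmooth composite problems in smoothed polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the global minimization of a sum of $m$ nonsmooth DC (difference of convex) terms over a convex body. Each term and each constraint depends on at most $k$ linear forms, and these are linked along a given tree, as in problems of bounded treewidth. The components are available through separate first-order oracles, and work is counted in real arithmetic. We give a deterministic algorithm that always returns a feasible $\varepsilon$-global minimizer. Suppose that a Gaussian linear term of size $\sigma$ is added to the objective. Then, for fixed $k$ and with probability at least $1-p$, the work is polynomial in $m$, $L/\sigma$, $1/p$ and $\log(1/\varepsilon)$, where $L$ is a Lipschitz constant of the concave components. The Lipschitz constants of the convex components and the conditioning of the feasible set enter only through logarithms. No smoothness, growth or definability condition is needed. For weakly convex terms, global quadratic growth can replace the perturbation. Nonconvex inequality constraints are covered up to a violation $\varepsilon$, with polynomial dependence on all Lipschitz constants, if their right-hand side is also perturbed.

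**Keywords** Global optimization · Nonconvex and nonsmooth · DC problems · Treewidth · Smoothed analysis

**Mathematics Subject Classification** 90C26 · 90C60 · 90C39

## 1 Introduction

The subject of this paper is the composite problem

$$\min_{x\in X}\ \psi(x):=\sum_{i=1}^m\big(f_i(P_ix)+h_i(P_ix)\big),\qquad X:=\{x\in\mathbf R^N: P_ix\in X_i,\ i=1,\dots,m\}.\tag{1.1}$$

Here $P_i$ is the orthogonal projection onto a subspace $E_i$ of dimension at most $k$. The sets $X_i$ and the functions $f_i$ are convex, and the $h_i$ are nonconvex. Our main case is $h_i=-g_i$ with $g_i$ convex. None of the functions has to be differentiable. We regard $k$ as fixed and $m,N$ as large, and we assume that the subspaces are linked along a tree (Definition 2.1).

**Example 1** (Sparse problems) Let term $i$ depend on the variables in the $i$th bag of a tree decomposition of width $k-1$. This covers multistage problems with a bounded number of variables per stage. It also covers banded least squares with a nonconvex regularizer such as $\sum_j\min\{|x_j|,1\}$.

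**Example 2** (Few dense couplings) Sums $\sum_j\psi_j(x_j,Ax)$, where $A$ has $\nu$ rows, fit (1.1) with $k=2\nu+1$. Nonconvex resource allocation problems have this form. So does the test function $\sum_j|jx_j^2-2x_j+\sum_lx_l|+\frac12\|x\|^2$ used in [1].

**Example 3** (Nonconvex constraints) If DC constraints $\varphi_i(P_ix)\le0$ are replaced by the penalty $\lambda\sum_i\max\{\varphi_i(P_ix),0\}$, the form (1.1) is preserved.

Pang, Wang and Meng [1], building on [2, 3], minimize the sum of a convex function and a lower-$C^2$ function by a proximal bundle method. They model each term separately and estimate the nonconvexity from linearization errors. They prove that accumulation points are stationary if the convexification parameter settles above a threshold. Their experiments ask for more: the method is run on DC problems as well, and it is judged by how accurately it reaches the *global* optimal value. Recent linear rates for bundle methods require convexity, piecewise smoothness and quadratic growth [4], or they are local and rest on a Kurdyka–Łojasiewicz exponent [5].

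Worst-case global guarantees for these classes cost a power of $1/\varepsilon$. Cutting-plane methods for DC problems solve $O(\varepsilon^{-d/2})$ global subproblems, where $d$ is an effective dimension [6]. For polynomial problems of bounded treewidth, Bienstock and Muñoz [7] give linear programs of size polynomial in $1/\varepsilon$. The errors in the objective and the constraints scale with the coefficients, and a polynomial dependence on $\log(1/\varepsilon)$ is impossible unless P = NP. Branch and bound can achieve logarithmic dependence near a smooth nondegenerate minimizer, but in general with a factor exponential in $N$ [8].

Smoothed analysis [9] asks whether such barriers survive a small random perturbation. For binary and integer linear problems, pseudopolynomial algorithms lead to smoothed polynomial ones [10, 11]. Those proofs use the gap between the best and the second best solution, which is absent in continuous problems. Smoothed results are also known for low-rank quasi-concave minimization [12] and for local methods [13].

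Refining a grid does not give high accuracy cheaply in (1.1). If the minimizer lies on a kink, the $t$-optimal set typically has width $\sqrt t$ along the kink and width $t$ across it. The thin directions are unknown, and they propagate from one term to the others.

We prove the following results. They hold for fixed $k$, in real arithmetic, under the tree structure and the oracle assumptions of Sect. 2.2.

(i) For Lipschitz $h_i$, an exactly feasible $\varepsilon$-global minimizer can be found with work polynomial in $m$, $1/\varepsilon$ and the Lipschitz constant of the $h_i$ times the radius of $X$. The convex data enter only through a logarithm (Theorem 3.1).

(ii) For DC terms and a Gaussian linear perturbation of size $\sigma$, the work is polynomial in $m$, $L/\sigma$, $1/p$ and $\log(1/\varepsilon)$ with probability at least $1-p$. Here $L$ is a Lipschitz constant of the $g_i$, and the convex data again enter logarithmically (Theorem 4.2). This is the main result.

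(iii) For weakly convex terms, global quadratic growth can replace the perturbation (Corollary 5.1). DC inequality constraints with a perturbed right-hand side are covered up to a violation $\varepsilon$, without a constraint qualification, at a cost polynomial in all Lipschitz constants (Theorem 5.1).

To our knowledge, (ii) is the first bound for global minimization in this class that is polynomial in both the number of variables and the number of correct digits. It is a tail bound, as in [10], and we do not claim polynomial expected work.

Section 2 collects the tools and proves a gluing lemma. The algorithms are given in Sect. 3 and the complexity theory in Sect. 4. Section 5 contains the consequences and a lower bound, and Sect. 6 concludes.

## 2 Preliminaries

We first recall some standard facts. We then define the tree structure and show how nearly consistent points can be combined.

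### 2.1 Concepts and properties

*Work* means the number of oracle calls plus the number of operations on real numbers, including comparisons and square roots. The symbol $C_k$ denotes constants that depend only on $k$, while the constants in $O(\cdot)$ are absolute. A convex body is a compact convex set with nonempty interior, and $|D|$ is the volume of $D$. We write

$$\Delta g(u;d):=g(u+d)+g(u-d)-2g(u).$$

For a finite convex function $F$, the $t$-subdifferential is the compact convex set

$$\partial_tF(u)=\{z:H_u(z)\le t\},\qquad H_u(z):=F(u)+F^*(z)-\langle z,u\rangle\ge0 .$$

Since $H_u$ is convex and vanishes on $\partial F(u)$,

$$\partial_{at}F(u)\subseteq z+a\,(\partial_tF(u)-z)\qquad\text{for } z\in\partial F(u),\ a\ge1.\tag{2.1}$$

By [14, Theorem XI.2.1.1],

$$\max_{z\in\partial_tF(u)}\langle z,d\rangle=\inf_{s>0}\frac{F(u+sd)-F(u)+t}{s}.\tag{2.2}$$

If $o$ is the centroid of a convex body $D\subset\mathbf R^k$, then $-(D-o)\subseteq k(D-o)$ [15, Sect. 2.3]. Hence

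$$|D-D|\le(k+1)^k|D|,\qquad \max_DA\le(k+1)A(o)\ \text{ for every affine } A \text{ with } A\ge0\text{ on }D.\tag{2.3}$$

All convex subproblems are solved by the ellipsoid method.

**Theorem 2.1** [16, Sect. 5.2] *Let $G\subset\mathbf R^n$ be a convex body with a separation oracle. Suppose that it lies in a given ball of radius $R_1$ and contains some ball of a given radius $r_1$. Let $\phi$ be convex and continuous on $G$, with a first-order oracle, and let $0<\delta\le1/2$. Then a point $y\in G$ with*

$$\phi(y)-\min_G\phi\le\delta\,(\max_G\phi-\min_G\phi)$$

*can be found with work $O(n^4\log(R_1/(r_1\delta)))$.*

The next lemma is a standard rounding procedure; compare the barycentric spanners of [17].

**Lemma 2.1** *Let $Q=-Q$ be a convex body in a space of dimension $q$. Suppose that for any vector $a$ we can find $d\in Q$ with $\langle a,d\rangle\ge\frac12\max_Q\langle a,\cdot\rangle$. Then $q$ such calls give a basis $d_1,\dots,d_q\in Q$ with $Q\subseteq3^q\operatorname{conv}\{\pm d_1,\dots,\pm d_q\}$.*

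*Proof* Choose $a_j\neq0$ orthogonal to $d_1,\dots,d_{j-1}$, and let $d_j$ be the answer for $a_j$. Then $\langle a_j,d_j\rangle>0$, so the $d_j$ form a basis, and $|\langle a_j,\cdot\rangle|\le2\langle a_j,d_j\rangle$ on $Q$. Let $\sum_l\alpha_ld_l\in Q$. Taking the inner product with $a_j$ gives $|\alpha_j|\le2+2\sum_{l>j}|\alpha_l|$. Backward induction yields $\sum_l|\alpha_l|\le3^q-1$. □

### 2.2 Tree structure and gluing technique

**Definition 2.1** Subspaces $E_1,\dots,E_m$, together with a tree on $\{1,\dots,m\}$, form a *tree family* if the following holds. Whenever points $z^1,\dots,z^m$ satisfy $z^i-z^j\perp E_i\cap E_j$ for every edge $ij$, there is a point $z$ with $z-z^i\perp E_i$ for all $i$.

In Example 1, let $E_i$ be the coordinate subspace of the $i$th bag. The property holds because the bags that contain a given variable form a subtree.

In Example 2, let $A_j$ be $A$ with the columns after the $j$th set to zero. Let $E_j$ be spanned by the $j$th unit vector and the rows of $A$ and $A_j$, and take the path $1,\dots,N$. Given the $z^j$, put $z_j=z^j_j$. Induction gives $A_jz=A_jz^j$, and then $Az=Az^N=Az^j$, as required.

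We root the tree at node 1 and write $\operatorname{ch}(i)$ for the set of children of $i$. We may assume that each node has at most two children. Otherwise we replace the node by a path of copies of its subspace, the new copies carrying no term and no constraint. This at most doubles $m$.

**Assumption 2.1** The positive numbers $r,R,M$ below are known.

(a) The subspaces $E_i$, with $1\le\dim E_i\le k$, form a given tree family.

(b) Each $X_i\subseteq E_i$ is closed and convex and has a separation oracle. The set $X$ lies in the ball of radius $R$ about the origin and contains a ball of radius $r$.

(c) Each $f_i:X_i\to\mathbf R$ is convex. An oracle returns its value and a subgradient of norm at most $M$.

Since $X$ is bounded, the $E_i$ span $\mathbf R^N$, so $N\le mk$.

**Assumption 2.2** We have $h_i=-g_i$, where $g_i:E_i\to\mathbf R$ is convex, has a first-order oracle, and is Lipschitz with a known constant $L>0$.

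In the next lemma, a mismatch on an edge is measured against the projection of the whole feasible set. Measured in this way, mismatches add up along the tree and are never amplified. Restoring feasibility by a convex combination is an old device [18].

**Lemma 2.2** *Let $\hat E_1,\dots,\hat E_m$ be a tree family with projections $\Pi_i$, and let $G=\{y:\Pi_iy\in G_i\ \forall i\}$ with convex sets $G_i$. Let $y^1,\dots,y^m\in G$. Suppose that for each edge $e=ij$ we have $\lambda_e\ge0$ and $q^{e,i},q^{e,j}\in G$ with*

$$(y^i+\lambda_eq^{e,i})-(y^j+\lambda_eq^{e,j})\perp\hat E_i\cap\hat E_j .$$

*Put $\lambda=\sum_e\lambda_e$. Then, by solving one linear system, we obtain $z\in G$ with $\Pi_i(z-y^i)\in\lambda\,\Pi_i(G-G)$ for all $i$.*

*Proof* For a node $l$ and an edge $e$, let $e(l)$ be the endpoint of $e$ nearer to $l$. Put

$$z^l:=\frac{1}{1+\lambda}\Big(y^l+\sum_e\lambda_eq^{e,e(l)}\Big).$$

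Then $z^l\in G$ and $z^l-y^l\in\lambda(G-G)$. If $i$ and $j$ are adjacent, then $e(i)=e(j)$ for every edge $e\ne ij$. The hypothesis therefore gives $z^i-z^j\perp\hat E_i\cap\hat E_j$. By Definition 2.1, the system $\Pi_iz=\Pi_iz^i$, $i=1,\dots,m$, has a solution. This solution lies in $G$ because $\Pi_iz^i\in G_i$. □

## 3 The algorithms

We first give an approximation scheme for general $h_i$. Suppose that the $h_i$ can be evaluated and that we know $\omega>0$ with

$$|h_i(u)-h_i(u')|\le\lambda\omega\quad\text{whenever } u,u'\in P_iX,\ \ u-u'\in\lambda P_i(X-X),\ \ 0\le\lambda\le1.\tag{3.1}$$

If the $h_i$ are $L$-Lipschitz, we can take $\omega=2LR$. Put $f(x)=\sum_if_i(P_ix)$.

We lift the problem to points $y=(x,s)\in\mathbf R^N\times\mathbf R^m$. Let $\hat E_i$ be the product of $E_i$ with the coordinate subspace of the variables $s_j$, $j\in\{i\}\cup\operatorname{ch}(i)$, and let $\Pi_i$ be the projection onto it. Each $s_j$ occurs only at node $j$ and at its parent. Hence the $\hat E_i$ form a tree family, with dimensions at most $k':=k+3$.

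**Algorithm 1** *(Approximation scheme)*

**Step 0 (Input):** Take $\theta\in(0,1]$ and set $\eta=\theta/(4m3^{k'})$.

**Step 1 (Convex problem and lifting):** Find $x^0\in X$ with $f(x^0)\le\min_Xf+m\omega$. Define

$$G:=\Big\{(x,s):\ x\in X,\quad s_i\ge f_i(P_ix)+\sum_{j\in\operatorname{ch}(i)}s_j\ \ \forall i,\quad s_1\le f(x^0)+m\omega\Big\}.$$

**Step 2 (Adapted norms):** Let $\Pi$ run over the projections onto the spaces $\hat E_i$ and, for the edges $ij$, onto the spaces $\hat E_i\cap\hat E_j$. Apply Lemma 2.1 to $\Pi(G-G)$. Denote by $\|y\|_i$, respectively $\|y\|_{ij}$, the $\ell_1$-norm of the coordinates of $\Pi y$ in the resulting basis.

**Step 3 (Bundle generation):** For each $i$, find a finite set $Y_i\subset G$ such that every point of $G$ is within $\|\cdot\|_i$-distance $\eta$ of $Y_i$.

**Step 4 (Dynamic programming):** Call $(y^1,\dots,y^m)\in Y_1\times\dots\times Y_m$ *admissible* if $\|y^i-y^j\|_{ij}\le2\cdot3^{k'}\eta$ for every edge $ij$. With $y^i=(x^i,s^i)$, its cost is

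$$J(y^1,\dots,y^m):=s^1_1+\sum_ih_i(P_ix^i).$$

For each $i$ and each $y\in Y_i$, find a cheapest admissible tuple with $y^i=y$, if one exists.

**Step 5 (Gluing):** Apply Lemma 2.2 to each of these tuples, with $\lambda_{ij}=\|y^i-y^j\|_{ij}$. Return the list $\mathcal L\subset X$ of the $x$-parts of the resulting points. □

**Lemma 3.1** *Under Assumption 2.1, Algorithm 1 can be carried out with work*

$$C_k\,(m/\theta)^{O(k)}\log(2+R/r+MR/\omega).\tag{3.2}$$

*Proof* By rescaling we may assume $R=\omega=1$. The point $x^0$ is given by Theorem 2.1.

We check that Theorem 2.1 also applies to $G$. The given oracles provide a separation oracle. Let $F_i(x)$ be the sum of the $f_l(P_lx)$ over the subtree rooted at $i$. On $G$, the number $s_i-F_i(x)$ is the sum of the slacks of the node inequalities in that subtree. Thus

$$0\le s_i-F_i(x)\le s_1-f(x)\le2m,$$

and $|s_i-F_i(x^0)|\le2m(M+1)$. This gives an outer ball.

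For an inner ball, put $\xi=1/(16(M+1))$. On $x^0+\xi(X-x^0)$, each $f_i\circ P_i$ differs from its value at $x^0$ by at most $1/8$. Choose $s'$ so that every node inequality has slack $1/2$ at $(x^0,s')$; then $s'_1=f(x^0)+m/2$. It follows that $G$ contains $(x^0+\xi(X-x^0))\times(s'+[-\frac18,\frac18]^m)$, and hence a ball of radius $\xi r$.

Each call in Step 2 is answered by maximizing and minimizing a linear function over $G$ with $\delta=1/4$. Every basis vector is then the projection of a known difference of two points of $G$. So each seminorm $\|\cdot\|_\bullet$ of Step 2 satisfies

$$\|d\|_\bullet\le3^{k'}\ \ \text{for } d\in G-G,\qquad \Pi y=\|y\|_\bullet\,\Pi(q'-q)\ \ \text{for every } y,\tag{3.3}$$

where $q,q'\in G$ can be computed from $y$. The second relation supplies the points needed in Step 5.

For Step 3, cover the $\|\cdot\|_i$-ball in $\hat E_i$ of radius $3^{k'}$ about $\Pi_i(x^0,s')$ by a grid of $C_k\eta^{-k'}$ points with covering radius $\eta/3$. This ball contains $\Pi_iG$. For each grid point $b$, minimize $\|\cdot-b\|_i$ over $G$ to within $\eta/3$, and put the result into $Y_i$. A point of $G$ is within $\eta/3$ of some $b$, and the result for this $b$ is within $2\eta/3$ of $b$. So $Y_i$ has the required property.

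Step 4 is the usual recursion from the leaves towards node $i$. For each $i$ it examines at most $C_k\eta^{-2k'}$ pairs per edge. Adding up gives (3.2). □

**Theorem 3.1** *Let Assumption 2.1 and (3.1) hold. For every global minimizer $x^*$ of (1.1) and every $i$, the list $\mathcal L$ contains a point $x$ with*

$$\psi(x)\le\psi(x^*)+3m\omega\theta\qquad\text{and}\qquad P_i(x-x^*)\in\theta P_i(X-X).$$

*In particular, the choice $\theta=\min\{1,\varepsilon/(3m\omega)\}$ gives a feasible $\varepsilon$-global minimizer with work (3.2).*

*Proof* Extend $J$ to $G^m$ by the same formula. On $G$, the variable $s_1$ varies by at most $2m\omega$. Together with (3.1), this shows that for tuples in $G^m$ and $\lambda\le1$,

$$\Pi_l(y^l-\tilde y^l)\in\lambda\Pi_l(G-G)\ \ \forall l\quad\Longrightarrow\quad|J(y^1,\dots,y^m)-J(\tilde y^1,\dots,\tilde y^m)|\le3m\omega\lambda.\tag{3.4}$$

Each $h_l$ varies by at most $\omega$ on $P_lX$, so $f(x^*)\le f(x^0)+m\omega$. Hence $y^*:=(x^*,(F_l(x^*))_l)$ lies in $G$, and $J(y^*,\dots,y^*)=\psi(x^*)$.

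Choose $\bar y^l\in Y_l$ with $\|\bar y^l-y^*\|_l\le\eta$. By (3.3), $\|\cdot\|_{lj}\le3^{k'}\|\cdot\|_l$ for each edge $lj$, so this tuple is admissible. By (3.3) and (3.4), its cost is at most $\psi(x^*)+3m\omega\eta$.

The tuple $(y^l)$ found in Step 4 for the pair $(i,\bar y^i)$ costs no more. Its edge weights sum to at most $2m3^{k'}\eta=\theta/2$. Step 5 therefore gives $z=(x,s)\in G$ with $\Pi_l(z-y^l)\in\frac\theta2\Pi_l(G-G)$ for all $l$. Since $f(x)\le s_1$,

$$\psi(x)\le J(z,\dots,z)\le\psi(x^*)+3m\omega(\eta+\theta/2).$$

Since $y^i=\bar y^i$, we also have $\Pi_i(z-y^*)\in(\eta+\theta/2)\Pi_i(G-G)$. Both claims follow from $\eta\le\theta/2$. □

We now turn to the DC case. The main algorithm keeps a stability center $\hat x^n$ and one trust region $T_i^n\subset E_i$ for each term. Each $T_i^n$ is a cross-polytope centered at the origin. The linearization of $g_i$ is moved into the convex part, so that only its linearization error counts as nonconvex. Put

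$$c:=16\cdot3^k .$$

**Algorithm 2** *(Global method with separate trust regions)*

**Step 0 (Input and initialization):** Take $\varepsilon>0$. Let $n_0\ge0$ be the least integer with $2^{n_0}\varepsilon\ge2m(M+L)R$, and set $t_n=2^{n_0-n}\varepsilon$. By Theorem 2.1 and Lemma 2.1, find $\hat x^0\in X$ and cross-polytopes with $P_i(X-X)\subseteq T^0_i\subseteq3^kP_i(X-X)$. Set $n=0$.

**Step 1 (Stopping criterion):** If $n=n_0$, return $\hat x^n$.

**Step 2 (Linearization errors):** With $\hat u_i=P_i\hat x^n$ and $b_i\in\partial g_i(\hat u_i)$, define

$$e_i(d):=g_i(\hat u_i+d)-g_i(\hat u_i)-\langle b_i,d\rangle .$$

Let $\omega_n$ be the largest of $t_n$ and the values of the $e_i$ at the vertices of the sets $3T^n_i$.

**Step 3 (Subproblem):** Run Algorithm 1 on

$$X^n:=\{x\in X:P_ix\in\hat u_i+T_i^n\ \ \forall i\},$$

with convex terms $f_i(u)-g_i(\hat u_i)-\langle b_i,u-\hat u_i\rangle$ and nonconvex terms $-e_i(u-\hat u_i)$. Use $\omega=\omega_n$ and $\theta=t_n/(cm\omega_n)$, and replace $r,M$ by $(2/c)^nr,\ M+L$. Let $\mathcal L$ be the output.

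**Step 4 (Update of the center and the regions):** Let $\hat x^{n+1}$ minimize $\psi$ over $\mathcal L$. Put $\mathcal L'=\{x\in\mathcal L:\psi(x)\le\psi(\hat x^{n+1})+t_{n+1}\}$ and

$$Q_i:=\operatorname{conv}\{\pm P_i(x-\hat x^{n+1}):x\in\mathcal L'\}+\tfrac4c\,T^n_i .$$

By Lemma 2.1, find a cross-polytope with $Q_i\subseteq T_i^{n+1}\subseteq3^kQ_i$. Increase $n$ by 1 and go to Step 1. □

**Remark 3.1** Condition (3.1) holds in Step 3. By convexity, $0\le e_i\le\omega_n$ on $3T_i^n$. Also $P_i(X^n-X^n)\subseteq2T_i^n$. Let $d,d'\in T_i^n$ satisfy $d'-d=\lambda\bar d$ with $\bar d\in2T^n_i$ and $\lambda\le1$. Then

$$e_i(d')\le(1-\lambda)e_i(d)+\lambda e_i(d+\bar d)\le e_i(d)+\lambda\omega_n,$$

and the same holds with $d$ and $d'$ exchanged.

## 4 The complexity theory

Throughout this section, Assumptions 2.1 and 2.2 hold. Let $\psi^*$ be the optimal value of (1.1), and define

$$V_i(w):=\max_{x\in X}\{\langle w,x\rangle-\psi(x)\}\quad(w\in E_i),\qquad K_i(t):=\partial_tV_i(0),\qquad W_i(t):=K_i(t)-K_i(t).$$

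The definition of $V_i$ and (2.1) give

$$x\in X,\ \psi(x)\le\psi^*+t\ \Longrightarrow\ P_ix\in K_i(t),\qquad\qquad W_i(2t)\subseteq2W_i(t).\tag{4.1}$$

The following condition number measures how far the $g_i$ are from affine around these sets:

$$\kappa_i(t):=\frac1t\max\{\Delta g_i(u;d):u\in K_i(0),\ d\in cW_i(t)\},\qquad\kappa(t):=\max_i\kappa_i(t).$$

It is used only in the analysis.

**Lemma 4.1** *Algorithm 2 is well defined. For all $n\le n_0$, all $i$ and every global minimizer $x^*$:*

*(i) $(2/c)^nP_i(X-X)\subseteq T_i^n$ and $x^*+(2/c)^n(X-x^*)\subseteq X^n$;*

*(ii) $\psi(\hat x^n)\le\psi^*+t_n$;*

*(iii) $T_i^n\subseteq\frac c4W_i(t_n)$.*

*Moreover, $\omega_n\le(1+2\kappa(t_n))\,t_n$ for $n<n_0$.*

*Proof* We have $X^0=X$, and $\psi$ varies by at most $t_0$ on $X$. With (4.1), this gives (i)–(iii) for $n=0$.

Suppose that they hold for some $n<n_0$. By (i), $X^n$ contains $x^*$ and a ball of radius $(2/c)^nr$. So Theorem 3.1 applies in Step 3, with $3m\omega_n\theta\le t_{n+1}$ and $\theta\le1/c$. For each $i$ it gives $x\in\mathcal L$ with

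$$\psi(x)\le\psi^*+t_{n+1},\qquad P_i(x^*-x)\in\tfrac2cT_i^n .$$

This proves (ii) for $n+1$ and shows that $x\in\mathcal L'$. Hence both $\frac2cT^n_i$ and $P_i(x^*-\hat x^{n+1})+\frac2cT_i^n$ are contained in $Q_i\subseteq T_i^{n+1}$. Since $(2/c)^{n+1}P_i(X-X)\subseteq\frac2cT_i^n$, we obtain (i) for $n+1$.

Every point of $\mathcal L'$ has value at most $\psi^*+t_n$. By (4.1) and (iii), both summands of $Q_i$ lie in $W_i(t_n)$. Therefore

$$T_i^{n+1}\subseteq2\cdot3^kW_i(t_n)\subseteq4\cdot3^kW_i(t_{n+1}),$$

which is (iii) for $n+1$.

Finally, let $u^*=P_ix^*$, and let $e^*$ be a linearization error of $g_i$ at $u^*$. By (iii), for $d\in4T_i^n$ we have $0\le e^*(d)\le\Delta g_i(u^*;d)\le\kappa(t_n)t_n$. By (i), $\hat u_i-u^*\in T^n_i$. So for $d\in3T_i^n$,

$$e_i(d)\le\Delta g_i(\hat u_i;d)\le e^*(\hat u_i-u^*+d)+e^*(\hat u_i-u^*-d)\le2\kappa(t_n)t_n .\qquad\square$$

**Theorem 4.1** *Under Assumptions 2.1 and 2.2, Algorithm 2 returns $x\in X$ with $\psi(x)\le\psi^*+\varepsilon$. If $\Lambda\ge1$ and $\kappa(t_n)\le\Lambda$ for all $n<n_0$, its work is at most*

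$$C_k\,(m\Lambda)^{O(k)}\,\ell_0^2,\qquad\ell_0:=\log_2\Big(2m+\frac Rr+\frac{(M+L)R}{\varepsilon}\Big).$$

*Proof* The first claim is Lemma 4.1(ii). There are $n_0=O(\ell_0)$ iterations. In each of them $1/\theta\le3cm\Lambda$, and the logarithm in (3.2) is at most $C_k\ell_0$. Steps 0, 2 and 4 fit within the same bound. □

It remains to bound $\kappa$ under a random perturbation. An estimate of the diameter of $K_i(t)$ is not enough. That diameter is typically of order $\sqrt t$, which would give only $\kappa(t)\lesssim t^{-1/2}$. We have to show that $K_i(t)$ is thin in the directions in which $g_i$ bends.

For this we use a form of the cap covering of Ewald, Larman and Rogers [19], which was applied to DC functions in [20]. We include a short proof.

**Lemma 4.2** *Let $F:\mathbf R^k\to\mathbf R$ be convex, and let $\operatorname{dom}F^*$ be bounded with nonempty interior. Let $\tau>0$, $D(u):=\partial_\tau F(u)$ and $a:=4(k+1)$. There are countably many points $u_j$ with*

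$$\sum_j|D(u_j)|\le2^k|\operatorname{dom}F^*|$$

*such that every $u\in\mathbf R^k$ has an index $j$ with*

$$D(u)\subseteq\partial_{a\tau}F(u_j),\qquad|\langle z-z',u-u_j\rangle|\le a\tau\quad\text{for all } z,z'\in D(u_j).\tag{4.2}$$

*Proof* Each $D(u)$ is a convex body, since it contains a small homothetic copy of a simplex in $\operatorname{dom}F^*$. Let $o(u)$ be its centroid, and put $U(u)=\frac12(o(u)+D(u))\subseteq D(u)$. Choose a maximal family of points $u_j$ for which the $U(u_j)$ are pairwise disjoint. It is countable and satisfies the volume bound.

Suppose that $\bar z\in U(u)\cap U(u')$. Consider the affine function

$$A(z):=F(u')-F(u)-\langle z,u'-u\rangle+\tau ,$$

which equals $H_{u'}-H_u+\tau$ on $\operatorname{dom}F^*$. It is nonnegative on $D(u)$, and $A(\bar z)\le2\tau$. Hence $A(o(u))\le4\tau$, and (2.3) gives $0\le A\le a\tau$ on $D(u)$. It follows that $H_{u'}\le a\tau$ on $D(u)$, and that $\langle\cdot,u'-u\rangle$ varies by at most $a\tau$ on $D(u)$.

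The same holds with $u$ and $u'$ exchanged. By maximality, every $U(u)$ meets some $U(u_j)$, and (4.2) follows. □

**Lemma 4.3** *Let $V,g:\mathbf R^k\to\mathbf R$ be convex, let $g$ be $L$-Lipschitz, and let $t,\Lambda>0$ and $\gamma\ge1$. Put*

$$\Gamma(w):=\max\{\Delta g(u;d):\ u\in\partial V(w),\ d\in\gamma(\partial_tV(w)-\partial_tV(w))\}.$$

*If $w\sim\mathcal N(0,\sigma^2I_k)$, then*

$$\Pr[\Gamma(w)\ge\Lambda t]\le C_k\gamma^2\frac{L}{\sigma\Lambda}.$$

*Proof* The Gaussian law is a mixture of the uniform laws on the centered balls of radius $\varrho$, where $\varrho^2/\sigma^2$ has the $\chi^2_{k+2}$ distribution. Here $\mathbf E\varrho^{-1}\le(\mathbf E\varrho^{-2})^{1/2}\le1/\sigma$. So it suffices to treat $w$ uniform on such a ball $B$, and to prove the bound with $\varrho$ in place of $\sigma$. Define

$$\Phi(u):=\max_{w\in B}\{\langle w,u\rangle-V(w)\},\qquad\beta:=\frac\varrho L,\qquad F:=\Phi+\beta g,\qquad\tau:=\frac{\beta\Lambda t}2 .$$

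The set $\operatorname{dom}F^*$ lies in $2B$ and contains a translate of $B$. Apply Lemma 4.2, and write $Z_j=D(u_j)-D(u_j)$.

Choose $z_{j1},\dots,z_{jk}\in Z_j$ with the largest absolute determinant $\delta_j$. By Cramer's rule, $Z_j$ lies in the parallelotope $\mathcal P_j:=\sum_l[-1,1]z_{jl}$. Also $Z_j$ contains $\operatorname{conv}\{\pm z_{jl}\}$, whose volume is $2^k\delta_j/k!$. So (2.3) and Lemma 4.2 give

$$\sum_j\delta_j\le C_k|B|.\tag{4.3}$$

Fix $w_j\in\partial\Phi(u_j)$ and $b_j\in\partial g(u_j)$, and put $\mu:=\tau/(a\gamma k)$.

Let $w\in B$ satisfy $\Gamma(w)\ge\Lambda t$, with the maximum attained at $(u,d)$. Let $j$ be an index for which (4.2) holds. We derive two properties of $w$.

*First, $w\in w_j+a\mathcal P_j$.* Since $u\in\partial V(w)$, we have $w\in\partial\Phi(u)$. Take $b\in\partial g(u)$ and put $z=w+\beta b\in\partial F(u)$. By (4.2),

$$\big[\Phi(u_j)-\Phi(u)-\langle w,u_j-u\rangle\big]+\beta\big[g(u_j)-g(u)-\langle b,u_j-u\rangle\big]=H_{u_j}(z)\le a\tau .$$

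Both brackets are nonnegative, so $w\in\partial_{a\tau}\Phi(u_j)$. Hence $w+\beta b_j\in\partial_{a\tau}F(u_j)$. Applying (2.1) with the subgradient $w_j+\beta b_j$ gives $w\in w_j+aZ_j$.

*Second, for some $l$, the interval $I_{jl}(w):=\{\langle z_{jl},y\rangle:y\in\partial_tV(w)\}$ has length at least $\mu$.* Suppose not. Then $|\langle z_{jl},d\rangle|<\gamma\mu$ for all $l$. By (4.2) and (2.1), $D(u)-z\subseteq aZ_j\subseteq a\mathcal P_j$. So (2.2) gives

$$\inf_{s>0}\frac{F(u+sd)-F(u)-s\langle z,d\rangle+\tau}{s}=\max_{z'\in D(u)}\langle z'-z,d\rangle<ak\gamma\mu=\tau .$$

The numerator is at least $\tau$, so a quotient below $\tau$ requires $s>1$. By convexity, $F(u+d)-F(u)-\langle z,d\rangle<\tau$. The same holds for $-d$. Thus $\beta\Delta g(u;d)\le\Delta F(u;d)<2\tau=\beta\Lambda t$, a contradiction.

In addition, $I_{jl}(w)$ contains $\langle z_{jl},u\rangle$. By (4.2), it therefore meets the fixed interval $I^0_{jl}:=\langle z_{jl},u_j\rangle+[-a\tau,a\tau]$. So $w$ belongs to one of the closed sets

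$$S_{jl}:=\{w\in w_j+a\mathcal P_j:\ I_{jl}(w)\text{ has length at least }\mu\text{ and meets }I^0_{jl}\}.$$

We bound $|S_{jl}|$ along the lines $w^0+sz_{jl}$. For $w\in S_{jl}$, the interval $I_{jl}(w)$ contains a grid interval $[n\mu/2,(n+1)\mu/2]$, $n\in\mathbf Z$, that lies in $I_{jl}^0+[-\mu,\mu]$. There are at most $4a\tau/\mu+4$ such grid intervals.

For $y\in\partial_tV(w)$ and $y'\in\partial_tV(w')$ we have $\langle y'-y,w'-w\rangle\ge-2t$. Suppose that parameters $s<s'$ on one line share a grid interval. Taking its right end at $s$ and its left end at $s'$ gives $s'-s\le4t/\mu$. On each line, the parameters of $S_{jl}$ therefore have measure at most

$$\Big(\frac{4a\tau}\mu+4\Big)\frac{4t}\mu\le C_k\gamma^2\frac t\tau .$$

Fubini's theorem in the basis $z_{j1},\dots,z_{jk}$ yields $|S_{jl}|\le(2a)^{k-1}\delta_j\,C_k\gamma^2t/\tau$. Summing over $j$ and $l$ and using (4.3), we see that the probability is at most $C_k\gamma^2t/\tau$. Since $t/\tau=2L/(\varrho\Lambda)$, the proof is complete. □

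Now let $\psi_v(x):=\psi(x)-\langle v,x\rangle$. The linear term can be distributed among the $f_i$ as follows. Let $\bar x$ be the center of a ball of radius $r$ in $X$. If $\|P_id\|\le r$ for all $i$, then $\bar x\pm d\in X$, so $\|d\|\le R$. Hence $S:=\sum_iP_i\succeq(r/R)^2I$. The vectors $v_i:=P_iS^{-1}v\in E_i$ sum to $v$ and satisfy

$$\sum_i\|v_i\|^2=\langle v,S^{-1}v\rangle\le(R/r)^2\|v\|^2 .$$

So $\psi_v$ has the form (1.1), with $f_i-\langle v_i,\cdot\rangle$ in place of $f_i$ and $M+R\|v\|/r$ in place of $M$.

**Theorem 4.2** *Let Assumptions 2.1 and 2.2 hold, and let $\varepsilon,\sigma>0$ and $0<p<1$. For every $v$, Algorithm 2 applied to $\psi_v$ returns $x\in X$ with $\psi_v(x)\le\min_X\psi_v+\varepsilon$. If $v\sim\mathcal N(0,\sigma^2I_N)$, then with probability at least $1-p$ its work is at most*

$$C_k\left(\frac{m\,\ell}{p}\Big(1+\frac L\sigma\Big)\right)^{O(k)},\qquad\ell:=\log_2\Big(2m+\frac Rr+\frac{(M+L+\sigma)R}{p\,\varepsilon}\Big).$$

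*Proof* The first claim is part of Theorem 4.1.

Fix $i$ and $t>0$, and condition on $v':=v-P_iv$. The vector $P_iv$ is Gaussian on $E_i$ and independent of $v'$. The convex function

$$V(w):=\max_{x\in X}\{\langle w+v',x\rangle-\psi(x)\},\qquad w\in E_i,$$

does not depend on $P_iv$. For the objective $\psi_v$ we have $K_i(t)=\partial_tV(P_iv)$ and $K_i(0)=\partial V(P_iv)$. Lemma 4.3, applied in $E_i$ with $\gamma=c$, gives

$$\Pr[\kappa_i(t)\ge\Lambda]\le C_k\frac L{\sigma\Lambda}.$$

By Markov's inequality, $\|v\|\le\sigma\sqrt{2N/p}$ with probability at least $1-p/2$. On this event, the numbers $n_0$ and $\ell_0$ for $\psi_v$ are bounded by a deterministic integer $\bar n\le C_k\ell$. The levels $t_n$, $n<n_0$, then lie in the deterministic set $\{2^j\varepsilon:1\le j\le\bar n\}$.

Take a union bound over these levels and over $i$. For

$$\Lambda=1+C_k\frac{m\ell L}{\sigma p}$$

with a suitable $C_k$, all the corresponding $\kappa_i$ are at most $\Lambda$ with probability at least $1-p/2$. On the intersection of the two events, Theorem 4.1 gives the bound. □

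## 5 Consequences and a lower bound

We first specialize the theory to weakly convex terms, which correspond to the function class of [1]. We then treat Example 3 and show that the dependence on $\sigma$ and $k$ cannot be removed.

### 5.1 Weakly convex terms

Suppose that the $i$th term $\psi_i$ is $\rho$-weakly convex on $X_i$, that is, $f_i:=\psi_i+\frac\rho2\|\cdot\|^2$ is convex there. On a compact convex set, this holds for some $\rho$ whenever $\psi_i$ is the sum of a finite convex function and a lower-$C^2$ function. In particular it holds for polynomials.

We may assume that $X_i$ lies in the ball of radius $R$ about the origin. Let $g_i(u)=\frac\rho2\|u\|^2$ on this ball and $g_i(u)=\rho R\|u\|-\frac\rho2R^2$ outside it. If $\rho$ is known and Assumption 2.1 holds for these $f_i$, then Theorem 4.2 applies with $L=\rho R$. There is also a bound without perturbation.

**Corollary 5.1** *In this setting, suppose that $\psi(x)\ge\psi(x^*)+\frac\alpha2\|x-x^*\|^2$ for all $x\in X$, where $x^*\in X$ and $\alpha>0$. Then Algorithm 2, which does not use $\alpha$, finds a feasible $\varepsilon$-global minimizer with work*

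$$C_k\big(m(1+\rho/\alpha)\big)^{O(k)}\ell_0^2 .$$

*Proof* The growth condition gives $V_i(w)\le V_i(0)+\langle w,x^*\rangle+\|w\|^2/(2\alpha)$. For $u\in K_i(t)$, the choice $w=\alpha(u-P_ix^*)$ yields $\|u-P_ix^*\|^2\le2t/\alpha$. The gradient of $g_i$ is $\rho$-Lipschitz, so $\Delta g_i(u;d)\le\rho\|d\|^2$. Hence $\kappa(t)\le8c^2\rho/\alpha$ for all $t$, and Theorem 4.1 applies. □

### 5.2 Nonconvex constraints

Let $\varphi_i=\tilde f_i-\tilde g_i$, where $\tilde f_i$ and $\tilde g_i$ satisfy the same assumptions as $f_i$ and $g_i$. For $\xi\ge0$, consider

$$\pi_v(\xi):=\min\{\psi_v(x):\ x\in X,\ \varphi_i(P_ix)\le\xi\ \ \forall i\}.$$

The next proof uses a quantitative form of the generic calmness of such problems [21, Sect. 6.4].

**Theorem 5.1** *Let Assumptions 2.1 and 2.2 hold, let the problem be feasible for $\xi=0$, and let $\varepsilon,\sigma,p\in(0,1)$. Let $v\sim\mathcal N(0,\sigma^2I_N)$, and let $\xi$ be uniform on $[0,\sigma]$ and independent of $v$. With probability at least $1-p$, Algorithm 2 applied to a penalty function returns $x\in X$ with*

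$$\psi_v(x)\le\pi_v(\xi)+\varepsilon,\qquad\varphi_i(P_ix)\le\xi+\varepsilon\quad\forall i,$$

*and, for fixed $k$, its work is polynomial in $m,M,L,R,1/\sigma,1/p,\log(R/r)$ and $\log(1/\varepsilon)$.*

*Proof* Put

$$\Omega:=2R\big(m(M+L)+\sigma\sqrt{3N/p}\big),\qquad\lambda_0:=\frac{15\,\Omega}{\sigma p},\qquad\lambda:=\lambda_0+1 .$$

We minimize $\psi_v(x)+\lambda\sum_i\max\{\varphi_i(P_ix)-\xi,0\}$ over $X$. Apart from the linear term, its DC components are $f_i+\lambda\max\{\tilde f_i-\xi,\tilde g_i\}$ and $g_i+\lambda\tilde g_i$, which do not depend on $v$. Conditioning on $\xi$, Theorem 4.2 gives the work bound with probability at least $1-p/3$.

Let $x$ be the output and put $\delta:=\max_i\max\{\varphi_i(P_ix)-\xi,0\}$. Comparing $x$ with a constrained minimizer gives

$$\psi_v(x)+\lambda\delta\le\pi_v(\xi)+\varepsilon.\tag{5.1}$$

This proves the bound on the objective.

With probability at least $1-p/3$ we have $\|v\|\le\sigma\sqrt{3N/p}$. For such $v$, the function $\pi_v$ is nonincreasing on $[0,\infty)$ and varies by at most $\Omega$. Call an interval $[s,s']\subset[0,\infty)$ steep if $\pi_v(s)-\pi_v(s')>\lambda_0(s'-s)$. Disjoint steep intervals have total length at most $\Omega/\lambda_0$. By the Vitali covering lemma, the union of all steep intervals has measure at most $5\Omega/\lambda_0=\sigma p/3$.

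So $\xi$ avoids this union with probability at least $1-p/3$. In that case

$$\psi_v(x)\ge\pi_v(\xi+\delta)\ge\pi_v(\xi)-\lambda_0\delta,$$

and (5.1) gives $\delta\le\varepsilon$. □

### 5.3 A lower bound

The classical hidden-well argument [22] shows that Theorem 4.2 fails without the perturbation, and that its exponent of $1/\sigma$ must grow linearly with $k$.

**Proposition 5.1** *Let $\sigma\ge0$ and $\varepsilon>0$. Consider the instances with $m=1$, $N=k$, $L=1$, $M=2$ and $X$ the unit ball. Suppose that, on each of them, an algorithm that knows $v\sim\mathcal N(0,\sigma^2I_k)$ finds an $\varepsilon$-global minimizer of $\psi_v$ within $T$ oracle calls with probability at least $1/2$. Then*

$$T+1\ge C_k^{-1}\max\{\sigma,\varepsilon\}^{-k/2}.$$

*Proof* Put $\delta^2=12\sqrt k\max\{\sigma,\varepsilon\}$. We may assume $\delta\le1/2$, since otherwise the claim is trivial. Then $X$ contains $n\ge C_k^{-1}\delta^{-k}$ disjoint closed balls of radius $\delta$. For the center $z$ of one of them, let

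$$\psi(x)=-\tfrac12\max\{\delta-\|x-z\|,0\}^2 .$$

The function $\psi+\frac12\|\cdot-z\|^2$ is a convex nondecreasing function of $\|x-z\|$. So the decomposition of Sect. 5.1 with $\rho=1$ gives an instance of the stated kind.

With probability at least $3/4$ we have $\|v\|\le2\sigma\sqrt k$, and then every $\varepsilon$-global minimizer lies in the ball about $z$. Outside this ball the oracles answer as they do for $\psi=0$. On the instance $\psi=0$, the first $T$ queries and the output meet at most $T+1$ balls. Averaging over $z$ gives $1/2\le1/4+(T+1)/n$. □

Some restriction on how the terms overlap is also needed. The function $-\sum_{ij}|x_i-x_j|$ on $[0,1]^N$, summed over the edges of an arbitrary graph, has terms with $k=2$. Its minimum is minus the size of a maximum cut. With high probability, a perturbation with $\sigma=N^{-2}$ changes this value by only $O(1/N)$, so the NP-hard problem survives the perturbation.

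## 6 Conclusions

For tree-structured sums of DC terms of fixed dimension, a random linear perturbation makes global minimization possible, with high probability, with work polynomial in the number of terms, the ratio $L/\sigma$ and the number of correct digits. Two facts account for this. The convex components, however ill-conditioned, do not amplify discretization errors once these are measured in adapted norms. The concave components are, with high probability, affine up to an error of order $t$ around the $t$-optimal set.

The algorithm is a theoretical one, and we have not tried to reduce its constants or exponents. We have not proved a polynomial bound on the expected work, or a version in the bit model for explicitly given data. Both remain open.
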